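\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bm}{\mathbf m}
\newcommand{\bq}{\mathbf q}
\newcommand{\bg}{\mathbf g}
\newcommand{\bX}{\mathbf X}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The exact free energy of hetero-associative neural networks\\
under supervised and unsupervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Three-directional Associative Memory (TAM) has three layers of binary neurons, coupled by Hebbian synapses learned from noisy examples. Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi computed its free energy assuming replica symmetry, a single retrieved triplet and Gaussian synaptic noise. We remove all three assumptions. For both learning protocols, we prove that the free energy converges to an explicit variational formula at every temperature and positive load, for all layer ratios, all couplings of either sign, and all dataset sizes and qualities. The formula also gives the large deviations of the Mattis magnetizations, and it covers Kosko's bidirectional memory. Two of the assumptions do change the answer: the earlier unsupervised expression is inexact even at high temperature, and in the supervised protocol one retrieved triplet does not always suffice.
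\end{abstract}

\section{Introduction}

In an attractor network a memory is a region of low energy, and the free energy determines which regions are occupied at equilibrium. For Hopfield's model \cite{Hop}, this point of view led to the phase diagram of Amit, Gutfreund and Sompolinsky \cite{AGS}. Hetero-associative networks apply it to a different task, in which a cue presented to one population of neurons must evoke its partner in another.

The basic example is Kosko's Bidirectional Associative Memory (BAM) \cite{Kos}, whose thermodynamics is studied in \cite{BCDS,CKB}. Its three-layer extension, the TAM, was introduced in \cite{TAM}. Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi \cite{src} trained the TAM on noisy examples, with and without a teacher. Their central result is an expression for the quenched free energy of each protocol, from which they derive self-consistency equations and phase diagrams. They assume that the overlaps concentrate (replica symmetry, RS), that only one triplet of archetypes is retrieved, and that the remaining data can be replaced by Gaussian variables. Later work on multidirectional memories also stays at the RS level \cite{dream}.

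Several neighbouring models have recently been solved rigorously. For non-convex multi-species Ising spin glasses, the free energy was identified by Chen, Issa and Mourrat \cite{CIM} without external fields (see also \cite{Ho}), and by Boursier and Mourrat \cite{BM} with fields. The Ising perceptron was solved in \cite{OAI}. For the Hopfield model, a formula for Gaussian patterns was announced in \cite{CCM}, Barra and Durante \cite{BD} proved that the limit exists, and Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali} identified it for binary patterns.

These results do not cover the TAM or the BAM. The Hamiltonian is not a Gaussian process, as \cite{CIM,BM} require, and \cite{OAI} treats one population of spins with no retrieved pattern. The closest result, \cite{Ali}, starts from the fact that the Hopfield energy is a sum of squares, so that a Hubbard--Stratonovich transformation gives a real bipartite spin glass. A hetero-associative energy is instead a quadratic form of trace zero in the pattern overlaps. It has eigenvalues of both signs, and the same transformation gives complex weights.

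The contribution of this paper is the exact free energy of both protocols of \cite{src}, with no ansatz (Theorem~\ref{thm:main}). To our knowledge, even the existence of the limit was open at general temperature and load.

Our method regards the network as a perceptron with several species of spins and an unbounded potential. For bounded potentials we follow the plan of \cite{CIM,OAI}: Mourrat's contact-point argument \cite{Mou} gives the upper bound, and the Aizenman--Sims--Starr scheme \cite{ASS} gives the lower bound. We carry out this plan at fixed magnetizations, where the concavity theorem of \cite{BM} is available. To do so we soften the constraint and perturb the Hamiltonian by the covariance of the cavity field itself. We then remove the bound on the potential, which must be done on both sides because the form is indefinite. Finally, we keep finitely many of the true patterns and make the others Gaussian. This last idea is taken from \cite{Ali,BD}, and we prove a version that needs no hidden variables.

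Section~\ref{sec:model} defines the network and Section~\ref{sec:theory} states the formula. Section~\ref{sec:app} draws consequences from it, and Section~\ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{Hebbian Learning in Three-Layer Memories}\label{sec:model}

The $N$ neurons $\sigma_i\in\{-1,1\}$ are divided into layers $I_1,I_2,I_3$ of sizes $N_1,N_2,N_3$. There are $K$ triplets of archetypes, and
\[
N_s/N\to\lambda_s>0,\qquad K/N\to\gamma\in(0,\infty).
\]
The archetype entries $\xi_i^\mu$ are independent uniform signs. Layer $s$ receives a fixed number $M_s$ of examples of each archetype, with quality $r_s\in(0,1]$. Thus for $i\in I_s$ and $a\le M_s$, the entry $\Xi_i^{\mu,a}$ is $\xi_i^\mu$ times an independent sign of mean $r_s$. As in \cite{src}, put $\rho_s=(1-r_s^2)/(M_sr_s^2)$.

The two protocols differ only in the \emph{feature} $X_i^\mu\in\R^d$ attached to a site $i\in I_s$:
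\begin{align*}
\text{supervised:}&\quad d=1, &X_i^\mu&=\frac{1}{M_sr_s\sqrt{1+\rho_s}}\sum_{a\le M_s}\Xi_i^{\mu,a};\\
\text{unsupervised:}&\quad d=M=M_1=M_2=M_3, &X_i^\mu&=\frac{(\Xi_i^{\mu,1},\dots,\Xi_i^{\mu,M})}{r_s\sqrt{M(1+\rho_s)}}.
\end{align*}
Let $\bg=(g_{st})$ be a real symmetric $3\times3$ matrix with zero diagonal. The two Hamiltonians of \cite{src} are then
\begin{equation}\label{eq:H}
\mathcal H_N(\sigma)=-\sum_{\mu\le K}\sum_{s<t}g_{st}\,x_s^\mu(\sigma)\cdot x_t^\mu(\sigma),
\qquad x_s^\mu(\sigma)=\frac1{\sqrt{N_s}}\sum_{i\in I_s}X_i^\mu\sigma_i .
\end{equation}
The BAM is the case $g_{13}=g_{23}=0$, in which the third layer decouples.

Retrieval of the first triplet is measured by the Mattis magnetizations $\bm(\sigma)=(m_1,m_2,m_3)$, where $m_s=N_s^{-1}\sum_{i\in I_s}\xi_i^1\sigma_i$. For $\beta\ge0$ and a continuous $W:[-1,1]^3\to\R$, set
\[
\cZ_N(W)=\sum_\sigma\exp\big[-\beta\mathcal H_N(\sigma)+NW(\bm(\sigma))\big].
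\]
The network itself corresponds to $W=0$, and the generating fields of \cite{src} to linear $W$. We normalize both the load and the free energy by $N$, which differs from \cite{src} by constant factors.

\section{Theoretical Findings}\label{sec:theory}

The formula has three ingredients, describing a single neuron, the patterns that are not retrieved, and those that are.

A \emph{path} is a nondecreasing function $[0,1)\to[0,\infty)$, defined up to null sets. A \emph{step path} $h$ has a constant value $h_j$ on each interval $[\zeta_j,\zeta_{j+1})$ of a grid $0=\zeta_0<\dots<\zeta_{\ell+1}=1$. We write $w_j=\zeta_{j+1}-\zeta_j$. Let $\cQ$ be the set of triples $q=(q_1,q_2,q_3)$ of paths with values in $[0,1]$. It is compact in $L^1$. With $Z$ a standard Gaussian vector, put
\[
T_{\zeta,\Delta}F(x)=\zeta^{-1}\log\E\exp\big(\zeta F(x+\Delta^{1/2}Z)\big),\qquad T_{0,\Delta}F(x)=\E F(x+\Delta^{1/2}Z).
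\]

\begin{definition}[Neuron term]
For a step path $h$, $b\in\R$ and $m\in[-1,1]$, let
\begin{align*}
\Psi(h,b)&=T_{\zeta_0,h_0}T_{\zeta_1,h_1-h_0}\cdots T_{\zeta_\ell,h_\ell-h_{\ell-1}}(\log2\cosh)(b)-h_\ell/2,\\
\psi(h,m)&=\inf_{b\in\R}\{\Psi(h,b)-bm\}.
\end{align*}
\end{definition}

\begin{definition}[Noise term]
Let $C_s$ be the covariance matrix of a feature in layer $s$, and let $A$ be the $3d\times3d$ matrix with blocks $\beta g_{st}C_s^{1/2}C_t^{1/2}$. For a triple of step paths $q\in\cQ$, put $\bq_j=\diag(q_{1,j}I_d,q_{2,j}I_d,q_{3,j}I_d)$, $\bq_{-1}=0$, $\bq_{\ell+1}=I$, and
\[
\Delta_j=\bq_j-\bq_{j-1},\qquad D_j=\sum_{l=j+1}^{\ell+1}\zeta_l\Delta_l,\qquad B_j=A(I-D_jA)^{-1}.
\]
The matrix $D_0$ equals $1-\int_0^1q_s$ on layer $s$. We call $q$ \emph{admissible} if all eigenvalues of $D_0^{1/2}AD_0^{1/2}$ are less than $1$, and then set
\begin{equation}\label{eq:VA}
V_A(q)=\frac12\tr(\bq_0B_0)+\sum_{j=1}^{\ell+1}\frac1{2\zeta_j}\log\frac{\det(I-D_jA)}{\det(I-D_{j-1}A)} .
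\end{equation}
\end{definition}

\begin{definition}[Signal term]
Fix $k\ge1$. The \emph{type} of a site $i$ is the list $(\xi_i^\mu,(\Xi_i^{\mu,a})_a)_{\mu\le k}$. It takes finitely many values, and $\E_s$ denotes its average in layer $s$. A \emph{$k$-profile} $f=(f_1,f_2,f_3)$ assigns a number in $[-1,1]$ to each type of each layer, to be read as the mean activity of those sites. Put $m_s(f)=\E_s[\xi^1f_s]$, $n_s^\mu(f)=\E_s[X^\mu f_s]$, and
\[
\mathcal E_k(f)=\beta\sum_{\mu\le k}\sum_{s<t}g_{st}\sqrt{\lambda_s\lambda_t}\;n_s^\mu(f)\cdot n_t^\mu(f).
\]
\end{definition}

\begin{theorem}\label{thm:main}
For either protocol and all values of the parameters, let
\begin{align}
\mathcal P(f)&=\inf_q\,\sup_h\Big\{\gamma V_A(q)+\sum_{s}\lambda_s\Big[\E_s\psi(h_s,f_s)+\frac12\int_0^1h_sq_s\Big]\Big\},\label{eq:P}\\
\cA_k(W)&=\max_{k\text{-profiles }f}\big\{W(\bm(f))+\mathcal E_k(f)+\mathcal P(f)\big\},\label{eq:Ak}
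\end{align}
where $q$ ranges over admissible triples and $h$ over all triples of step paths. Then
\[
\frac1N\log\cZ_N(W)\longrightarrow\cA(W):=\sup_{k\ge1}\cA_k(W)\qquad\text{in }L^1 .
\]
Moreover $0\le\cA(W)-\cA_k(W)\le C/\sqrt k$, with $C$ independent of $k$ and $W$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It applies unchanged to any finite number of layers.

\subsection{Supervised setting}

Here $C_s=1$, so $A=\beta\bg$ and the datasets enter only through the law of the types. To compare with \cite{src}, take $W=0$ and $k=1$, and restrict $q$ and $h$ to constants. Stationarity in $f$ gives the field $b_s=\beta X^1\sum_{t}g_{st}\sqrt{\lambda_t/\lambda_s}\,n_t^1$. With $D=I-\bq_0$, the functional becomes
\begin{multline*}
\sum_s\lambda_s\Big[\E\log2\cosh(b_s+\sqrt{h_s}Z)-\frac{h_s}2(1-q_s)\Big]-\mathcal E_1\\
-\frac\gamma2\log\det(I-\beta D\bg)+\frac{\gamma\beta}2\tr\big[\bq_0\bg(I-\beta D\bg)^{-1}\big].
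\end{multline*}
Up to normalization, this is the supervised RS free energy of \cite{src}.

\subsection{Unsupervised setting}

Now $C_s$ has eigenvalue $1$ on $(1,\dots,1)$ and eigenvalue $\rho_s/(1+\rho_s)$ on the orthogonal complement. Hence $A$ splits into $3\times3$ blocks, and
\begin{equation}\label{eq:split}
V_A=V_{\beta\bg}+(M-1)V_{\beta\tilde\bg},\qquad
\tilde g_{st}=g_{st}\sqrt{\frac{\rho_s\rho_t}{(1+\rho_s)(1+\rho_t)}} .
\end{equation}
Without a teacher, each archetype therefore produces the supervised noise plus $M-1$ damped copies of it. For one layer, the same splitting appears in Fontanari's RS computation \cite{Fon}. In \cite{src} the unsupervised noise is instead replaced by independent Gaussian synapses. Section~\ref{sec:high} computes what this replacement loses.

\section{Applications}\label{sec:app}

The statements of this section are proved in Appendix~\ref{app:app}.

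\subsection{Retrieval quality}

\begin{corollary}\label{cor:ldp}
As $k\to\infty$, the functions $\mathcal F_k(\bm)=\max\{\mathcal E_k(f)+\mathcal P(f):\bm(f)=\bm\}$ converge uniformly on $[-1,1]^3$ to a continuous function $\mathcal F$. For every nonempty relatively open $O\subset[-1,1]^3$, the Gibbs measure of \eqref{eq:H} satisfies
\[
\frac1N\log\av{\mathbf 1\{\bm(\sigma)\in O\}}\longrightarrow\sup_O\mathcal F-\max\mathcal F\qquad\text{in probability.}
\]
\end{corollary}

In particular, the equilibrium magnetizations concentrate on the set of maximizers of $\mathcal F$. This replaces the RS self-consistency equations for $\bm$.

\subsection{High temperature}\label{sec:high}

\begin{corollary}\label{cor:high}
If $\|A\|<1$ and $3d\gamma\|A\|^2\le(1-\|A\|)^2\min_s\lambda_s$, then
\[
\cA(0)=\log2-\frac\gamma2\log\det(I-A).
\]
\end{corollary}

Put $\rho_{st}=\rho_s+\rho_t+M\rho_s\rho_t$. At its paramagnetic solution, the unsupervised expression of \cite{src} equals
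\[
\log2+\frac{\gamma\beta^2}2\sum_{s<t}g_{st}^2\frac{1+\rho_{st}}{(1+\rho_s)(1+\rho_t)}=\log2+\frac\gamma4\tr A^2 .
\]
This is the second-order Taylor polynomial of the true value. The remainder is
\[
\gamma\sum_{j\ge3}\frac{\tr A^j}{2j}
=\gamma\beta^3g_{12}g_{13}g_{23}\Big[1+(M-1)\prod_s\frac{\rho_s}{1+\rho_s}\Big]+\frac\gamma8\tr A^4+O(\beta^5).
\]
If $\bg\neq0$, it is nonzero for all small $\beta>0$, whatever the datasets.

\subsection{The number of retrieved triplets}

In the Hopfield model one retained pattern suffices \cite{Ali}. The same holds for hetero-associative memories with noiseless data and nonnegative couplings.

\begin{corollary}\label{cor:store}
If $r_1=r_2=r_3=1$ and all $g_{st}\ge0$, then
\[
\cA(0)=\max_{\bm\in[0,1]^3}\inf_q\sup_h\Big\{\beta\sum_{s<t}g_{st}\sqrt{\lambda_s\lambda_t}\,m_sm_t+\gamma V_{\beta\bg}(q)+\sum_s\lambda_s\Big[\psi(h_s,m_s)+\frac12\int_0^1h_sq_s\Big]\Big\}.
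\]
\end{corollary}

With noisy examples, the supremum over $k$ cannot be dropped.

\begin{proposition}\label{prop:two}
Consider the supervised protocol with $\lambda_s=1/3$, $M_s=2$, $r_s=r$, and $g_{st}=1$ for $s\ne t$. If $r<1$ is close enough to $1$, then $\cA_1(0)<\cA(0)$ for all sufficiently small $\gamma$ and large $\beta$.
\end{proposition}

The reason is that the sites where the two examples disagree feel no signal, and they can lower the energy by aligning with a second triplet.

\section{Conclusions and Future Outlooks}\label{sec:end}

Theorem~\ref{thm:main} reduces the equilibrium theory of both protocols to a deterministic variational problem. It recovers the supervised RS expression as a restriction, and it identifies \eqref{eq:split} as the correct unsupervised noise. We have not determined the full region where the optimal paths are constant, which would give the exact range of validity of the RS phase diagrams. The theorem also concerns equilibrium at fixed dataset size. The retrieval dynamics, and datasets that grow with $N$, require other arguments.

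\appendix

\section{Proof of the Free Energy Formula}\label{app:main}

We write $x^\mu=(x_1^\mu,x_2^\mu,x_3^\mu)\in\R^{3d}$, and $\nabla_s$ for the gradient in the $s$-th block. The layer overlaps are $R_s(\sigma,\sigma')=N_s^{-1}\sum_{i\in I_s}\sigma_i\sigma_i'$. Superscripts on a kernel indicate replicas, as in $R_s^{12}$. Let $\bX$ be the $Kd\times N$ matrix of features. Features will always be independent, centred and uniformly subgaussian, so the usual net argument bounds the operator norm:
\begin{equation}\label{eq:norm}
(\E\|\bX\|^p)^{1/p}\le C(\sqrt N+\sqrt p),\qquad \sum_\mu|x^\mu(\sigma)|^2\le3\|\bX\|^2 .
\end{equation}
Fix $C_1$ so that the \emph{good event} $\{3\|\bX\|^2\le C_1N\}$ has probability at least $1-e^{-N}$.

\subsection{Known results and preliminary lemmas}

We use four known facts.

\medskip\noindent\textbf{(K1) Concavity} \cite[Proposition 6.10]{BM}. For each $m\in[-1,1]$, the map $h\mapsto\psi(h,m)$ is concave. In the notation of \cite{BM}, $\psi(h,m)=\log2-g_m(h/2)$.

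\medskip\noindent\textbf{(K2) Cascades} \cite[Chapters 2 and 4]{Pan}, \cite{PT}. Let $(v_\alpha)_{\alpha\in\mathbb N^\ell}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_\ell$, and let $\alpha\wedge\alpha'$ be the depth of the last common ancestor. Attach independent centred Gaussian vectors of covariance $\Delta_j$ to the vertices of depth $j=0,\dots,\ell$. Let $z_j(\alpha)$ be their partial sums along the branch of $\alpha$. For a smooth Lipschitz $F$, put $F_\ell=F$ and $F_{j-1}=T_{\zeta_j,\Delta_j}F_j$. Given $z_0$, the variable $\log\sum_\alpha v_\alpha e^{F(z_\ell(\alpha))}$ has mean $F_0(z_0)$, and its variance is bounded in terms of the grid only.

Draw $\alpha,\alpha'$ with weights proportional to $v_\alpha e^{F(z_\ell(\alpha))}$, and average over all randomness. Then $\alpha\wedge\alpha'=j$ with probability $w_j$. Given this event, the two sequences of partial sums agree up to level $j$ and are conditionally independent afterwards. Each is the Markov chain whose $l$-th Gaussian step is reweighted by $\exp\zeta_l(F_l(z_l)-F_{l-1}(z_{l-1}))$. Along this chain, $\nabla F_j(z_j)$ is a martingale.

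\medskip\noindent\textbf{(K3) Ultrametricity and synchronization} \cite[Chapter 2]{Pan}, \cite{PanMS}. Consider a sequence of random Gibbs measures, each with a vector $\mathcal R$ of finitely many positive semidefinite kernels bounded by $1$. Suppose that $\mathcal R^{11}$ converges in probability to a constant. Suppose also that the Ghirlanda--Guerra identities hold: for every monomial $\pi$ in $\mathcal R$ and every bounded continuous function $\varphi$ of the kernel values of $n$ replicas,
\[
n\E\av{\varphi\,\pi^{1,n+1}}-\E\av\varphi\,\E\av{\pi^{12}}-\sum_{l=2}^n\E\av{\varphi\,\pi^{1l}}\to0 .
\]
Then, along a subsequence, the off-diagonal array $(\mathcal R^{ll'})$ converges in law. The limit law of $\mathcal R^{12}$ is that of a vector of paths $p$ under Lebesgue measure. The limit array is also the limit in law of the cascade arrays $(p'_{\alpha^l\wedge\alpha^{l'}})$ for a sequence of step paths $p'\le p$ tending to $p$ in $L^1$.

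\medskip\noindent\textbf{(K4) Continuity} \cite[Theorem 1.3 and its proof]{Pan}. Let $F(\sigma)$ be a Lipschitz function of finitely many bounded observables and of finitely many fresh, independent Gaussian fields whose covariances are among the kernels. Then $\E\log\av{e^F}$ depends continuously on the joint law of the array of kernels and observables. So does the mean of a bounded continuous function of these quantities for two replicas, under the measure tilted by $e^F$. (One truncates $F$ and approximates the logarithm and the inverse by polynomials.) In a cascade array, the gap between the diagonal and the top level is realized by one more Gaussian increment, independent for each replica.

\medskip
For a potential $u:\R^{3d}\to\R$ and a triple of step paths $q\in\cQ$, put
\[
V[u](q)=T_{\zeta_0,\Delta_0}\cdots T_{\zeta_{\ell+1},\Delta_{\ell+1}}u(0).
\]
Call $u$ \emph{regular} if it is smooth and constant outside a compact set. Gaussian integration by parts and (K2) give, for regular $u$,
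\begin{equation}\label{eq:der}
\partial_{h_j}\Psi(h,b)=-\frac{w_j}2\,p^{h,b}_j,\qquad
\partial_{q_{s,j}}V[u](q)=-\frac{w_j}2\,\E|\nabla_sF_j(z_j)|^2 .
\end{equation}
In the first formula $p_j^{h,b}=\E F_j'(z_j)^2$ for $F=\log2\cosh(b+\cdot)$. In the second, $F=T_{1,\Delta_{\ell+1}}u$. These derivatives are continuous up to the boundary of the cone of step paths. By the martingale property, both second moments are nondecreasing in $j$. In particular $p^{h,b}$ is a step path with values in $[0,1]$.

Write $q'\succeq q$ if $\int_v^1q_s'\ge\int_v^1q_s$ for all $v$ and $s$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For regular $u$, $V[u]$ extends to an $L^1$-Lipschitz function on $\cQ$, and $q'\succeq q$ implies $V[u](q')\le V[u](q)$. If $-c|x|^2\le u\le a$ and $|\nabla u|\le c|x|$, the Lipschitz constant depends only on $a,c,d$.
\item[(b)] On each grid, $\psi$ is jointly continuous and nonincreasing in $h$. For $0<v<1$,
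$\psi(h,m)\le\Psi(h,0)\le v^{-1}\log2-\frac12\int_v^1h$.
\item[(c)] If $m=\partial_b\Psi(h,b)$, then for every step path $h'$,
\[
\psi(h',m)+\frac12\int_0^1h'p^{h,b}\le\Psi(h,b)-bm+\frac12\int_0^1hp^{h,b}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The second moments in \eqref{eq:der} are at most $\E\av{|\nabla u(x)|^2}$, where $\av\cdot$ is the cascade measure $\av\cdot_0$ tilted by $e^{u(x)}$. This gives the Lipschitz bound. For the uniform version, Jensen's inequality gives
\[
\tfrac14\E\av{|x|^2}\le\E\log\av{e^{u+|x|^2/4}}_0-\E\log\av{e^u}_0\le a+\log\E e^{|Z|^2/4}+3dc .
\]
For step paths, monotonicity follows by integrating \eqref{eq:der} along the segment from $q$ to $q'$ and summing by parts in $j$. For general paths, average both over the cells of a fine grid, which preserves $\succeq$.

(b) By \eqref{eq:der}, $\psi$ is nonincreasing and Lipschitz in $h$, uniformly in $m$. In $m$ it is finite, concave and upper semicontinuous, hence continuous on $[-1,1]$. For the bound, we may replace $h$ by $h\mathbf 1_{[v,1)}$, so that every nontrivial transform has $\zeta\ge v$. The function $G(x)=v^{-1}\log2\cosh(vx)$ dominates $\log2\cosh$ and satisfies $G''+\zeta G'^2\le\zeta$. Hence $T_{\zeta,\Delta}G\le G+\zeta\Delta/2$. Now use $\sum_j\zeta_j(h_j-h_{j-1})=h_\ell-\int_0^1h$.

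(c) The function $\Psi(h,\cdot)$ is strictly convex and $|m|<1$. So $b$ is the unique minimizer in the definition of $\psi(h,m)$, and the minimizers remain bounded along the segment from $h$ to $h'$. By the envelope theorem and \eqref{eq:der}, the derivative of $\psi(\cdot,m)$ at $h$ along this segment is $-\frac12\int_0^1(h'-h)p^{h,b}$. Apply (K1).
\end{proof}

\begin{lemma}\label{lem:quad}
Let $Q_A(x)=\frac12x\cdot Ax$ and let $q\in\cQ$ be a triple of step paths. Then $V[Q_A](q)=V_A(q)$ if $q$ is admissible, and $V[Q_A](q)=+\infty$ otherwise. For admissible $q$,
\begin{equation}\label{eq:derA}
|\partial_{q_{s,j}}V_A(q)|\le\frac{w_j}2\,\max_l\|B_l\|^2\,\tr\bq_j .
\end{equation}
If $D_0^{1/2}AD_0^{1/2}\le(1-\epsilon)I$ with $0<\epsilon\le1$, then $\|B_l\|\le\|A\|+\|A\|^2/\epsilon$ for all $l$.
\end{lemma}

\begin{proof}
A bound $D^{1/2}AD^{1/2}\le cI$ with $c\ge0$ persists when the diagonal matrix $D\ge0$ decreases. The last claim thus follows from $B_l=A+AD_l^{1/2}(I-D_l^{1/2}AD_l^{1/2})^{-1}D_l^{1/2}A$.

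We apply the transforms in turn, starting from $B_{\ell+1}=A$ and using
\[
(I-t\zeta_j\Delta_jB_j)(I-D_jA)=I-(D_j+t\zeta_j\Delta_j)A .
\]
The Gaussian integral $T_{\zeta_j,\Delta_j}Q_{B_j}$ is finite exactly when the first factor is invertible for all $t\in[0,1]$. Given $D_j^{1/2}AD_j^{1/2}<I$, this is equivalent to $D_{j-1}^{1/2}AD_{j-1}^{1/2}<I$. The integral then equals $Q_{B_{j-1}}-(2\zeta_j)^{-1}\log\det(I-\zeta_j\Delta_jB_j)$. The final transform $T_{0,\Delta_0}$ produces the trace in \eqref{eq:VA}.

On layer $s$, the derivative of $D_l$ in $q_{s,j}$ is $-w_j$ for $l<j$, is $-\zeta_{j+1}$ for $l=j$, and vanishes for $l>j$. Also $dB_l=B_l\,dD_l\,B_l$ and $B_{l-1}-B_l=\zeta_lB_{l-1}\Delta_lB_l$. Let $\Pi_s$ be the projection on layer $s$ and put $B_{-1}=B_0$. Differentiating \eqref{eq:VA} gives
\[
\partial_{q_{s,j}}V_A=-\frac{w_j}2\sum_{l=0}^j\tr(\Pi_sB_{l-1}\Delta_lB_l),
\]
which implies \eqref{eq:derA}.
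\end{proof}

\paragraph{The perturbation.}
Given kernels $\mathcal R$ as in (K3), list their nonconstant monomials as $\pi_1,\pi_2,\dots$ with $\deg\pi_l\le l$. Let $G_l$ be independent centred Gaussian fields with covariances $\pi_l$. Given also finitely many bounded observables $O_j$, we add to the exponent of the Gibbs weight
\[
H^{\rm per}=\theta\sum_{l\ge1}2^{-l}y_lG_l+\theta^2\sum_jy_j'O_j,\qquad y_l,y_j'\in[1,2].
\]
Let $y$ be one of these parameters, $Y=\partial_yH^{\rm per}$ and $\phi(y)=\E\log\cZ$. Then $|\phi'|\le C\theta^2$ on $[0,3]$. Suppose $\E|\log\cZ-\phi|\le\mathsf v$ there. Convexity of $\log\cZ$ in $y$ gives, for $0<\delta\le1$,
\begin{equation}\label{eq:conc}
\E\av{|Y-\E\av Y|}\le\sqrt{\phi''(y)}+\frac{\phi(y+\delta)+\phi(y-\delta)-2\phi(y)}\delta+\frac{4\mathsf v}\delta .
\end{equation}
If the left side is $o(\theta^2)$ for every parameter, the $O_j$ concentrate. If in addition $\mathcal R^{11}$ concentrates, Gaussian integration by parts in $\E\av{\varphi\,G_l(\sigma^1)}$ gives the identities in (K3).

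We also use the following \emph{stability} property, which follows by Gaussian interpolation. Suppose the kernels and observables in $H^{\rm per}$ are replaced by others within uniform distance $\eta$. Then $\E\log\cZ$, and the mean of any bounded function of two replicas, change by $O(\theta^2\eta)$.

\subsection{Bounded potentials at fixed magnetizations}\label{app:slice}

Here the features are standard Gaussian vectors in $\R^d$. The sites are divided into finitely many classes $c$. Class $c$ lies in layer $s(c)$ and has $N_c$ sites, with $N_c/N\to\lambda_c>0$. Let $f(\sigma)=(f_c(\sigma))_c$ be the vector of class magnetizations. For an attainable value $f^N$, put
\[
\cZ[u](f^N)=\sum_{\sigma:\,f(\sigma)=f^N}\exp\sum_{\mu\le K}u(x^\mu(\sigma)),\qquad F_N[u](f^N)=\frac1N\E\log\cZ[u](f^N).
\]
Define
\begin{align*}
S(q,f)&=\sup_h\sum_c\lambda_c\Big[\psi(h_{s(c)},f_c)+\frac12\int_0^1h_{s(c)}q_{s(c)}\Big],\\
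P[u](f)&=\inf_{q\in\cQ}\{\gamma V[u](q)+S(q,f)\}.
\end{align*}
The function $S$ is a sum of nonnegative terms, one for each layer. It is convex and nondecreasing in $q$, and jointly lower semicontinuous in $(q,f,\lambda)$. Since $\cQ$ is compact, $P[u]$ is lower semicontinuous in $(f,\lambda,\gamma)$.

\begin{proposition}\label{prop:slice}
If $u$ is regular and $f^N\to f$, then $F_N[u](f^N)\to P[u](f)$.
\end{proposition}

\subsubsection*{Proof of the upper bound}

Any $q\in\cQ$ can be approximated from below by step paths that stay away from $1$. Since $V[u]$ is continuous and $S$ is nondecreasing, it suffices to prove $\limsup F_N[u](f^N)\le\gamma V[u](q)+S(q,f)$ for step paths $q_s\le1-2v$, with $v>0$. Fix such a $q$, its grid, and $\eta>0$.

Let $t\in[0,\gamma]$, let $K_t$ be Poisson with mean $tN$, and let $h$ be a triple of step paths on the grid. For $i\in I_s$, let $z_i(\alpha)$ be independent cascade fields with covariance $h_{s,\alpha\wedge\alpha'}$. Use the perturbation with kernels $(R_s)$, no observables, and $\theta=N^{1/3}$. Set
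\begin{align*}
\cZ&=\sum_{f(\sigma)=f^N}\sum_\alpha v_\alpha\exp\Big[\sum_{\mu\le K_t}u(x^\mu)+\sum_s\sum_{i\in I_s}\Big(\sigma_iz_i(\alpha)-\frac{h_{s,\ell}}2\Big)+H^{\rm per}\Big],\\
\mathcal G_N(t,h,y)&=\frac{\E\log\cZ}N+\sum_s\frac{N_s}{2N}\int_0^1h_sq_s-t\big(V[u](q)+\eta\big)-\frac{8\theta^2}N\sum_l2^{-l}\Big(y_l-\frac32\Big)^2 .
\end{align*}
Dropping the constraint on $\sigma$ and using Lemma~\ref{lem:basic}(b) gives $\mathcal G_N\le C-v\sum_s\frac{N_s}{2N}\int_0^1h_s$. Also $\mathcal G_N(0,0,\frac32)\ge0$. So $\mathcal G_N$ has a maximizer $(t_N,h^N,y^N)$, with $h^N$ bounded uniformly in $N$. Suppose that $t_N>0$ along a subsequence. We examine the three variables at the maximizer.

\emph{The variable $y$.} We have $\partial_{y_l}\E\log\cZ=\theta^24^{-l}y_l\E\av{1-\pi_l^{12}}\in[0,4^{1-l}\theta^2]$. Hence $y_l^N\in[\frac32,\frac{13}8]$. By maximality, in \eqref{eq:conc} we have $\phi''\le C\theta^2$, and the second difference is at most $C\theta^2\delta^2$ for $\delta\le\frac14$. We may take $\mathsf v=C\sqrt N$. Indeed, the cascade below its root contributes a bounded variance by (K2). The conditional mean over that randomness changes by at most $2\|u\|_\infty$ when a pattern is added or replaced, and it is $C\sqrt N$-Lipschitz in the remaining Gaussian variables. With $\delta=N^{-1/12}$, the right side of \eqref{eq:conc} is $O(N^{7/12})=o(\theta^2)$. So (K3) applies, and along a further subsequence the overlaps are described by some $p\in\cQ$.

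\emph{The variable $h$.} We may increase $h_s$ on $[\zeta_j,1)$. Maximality and integration by parts give
\[
\E\av{R_s^{12}\,\mathbf 1\{\alpha^1\wedge\alpha^2\ge j\}}\ge\int_{\zeta_j}^1q_s .
\]
The event has probability $1-\zeta_j$ by (K2). Since $p_s$ is the limiting quantile function of $R_s^{12}$, the left side is at most $\int_{\zeta_j}^1p_s+o(1)$. Between grid points, the tail integral of $p_s$ is concave and that of $q_s$ is affine. Hence $p\succeq q$, and $V[u](p)\le V[u](q)$.

\emph{The variable $t$.} As $t_N>0$, the derivative in $t$ is nonnegative. This reads $\E\log\av{e^{u(x)}}\ge V[u](q)+\eta$, where $x$ comes from a fresh pattern. By (K2)--(K4), the left side tends to $V[u](p)$. This is a contradiction.

So $t_N=0$ for large $N$. At $t=0$, insert the factor $\exp\sum_cN_cb_c(f_c(\sigma)-f_c^N)=1$, drop the constraint, and minimize over the $b_c$. This gives
\[
\mathcal G_N(\gamma,0,\tfrac32)\le\mathcal G_N(0,h^N,y^N)\le\sum_c\frac{N_c}N\Big[\psi(h^N_{s(c)},f^N_c)+\frac12\int_0^1h^N_{s(c)}q_{s(c)}\Big]+o(1).
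\]
The right side is at most $S(q,f)+o(1)$, by continuity of $\psi$. The left side equals $F_N[u](f^N)-\gamma(V[u](q)+\eta)+o(1)$. Let $\eta\to0$. \qed

\subsubsection*{Proof of the lower bound}

\emph{Step 1: softening the constraint.} On the good event, flipping at most $\delta N$ spins changes $\sum_\mu u(x^\mu)$ by at most $CN\sqrt\delta$. A Hamming ball of radius $\delta N$ has at most $e^{2N\sqrt\delta}$ points. Hence, on that event,
\begin{equation}\label{eq:holder}
\big|\log\cZ[u](f')-\log\cZ[u](f'')\big|\le CN|f'-f''|^{1/2}.
\end{equation}
By the same argument, adding or deleting $\delta N$ sites and patterns changes $F_N[u]$ by $O(\sqrt\delta)+o(1)$. Since $P[u]$ is lower semicontinuous, we may assume that $\gamma$ and the $\lambda_c$ are rational. We fix $n$ such that $n\gamma$ and the $n\lambda_c\ge2$ are integers, and take $N\in n\mathbb N$, $N_c=\lambda_cN$ and $K=\gamma N$.

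Define
\begin{align*}
\Gamma_s(\sigma,\sigma')&=\frac1{N_s}\sum_\mu\nabla_su(x^\mu(\sigma))\cdot\nabla_su(x^\mu(\sigma')),\\
\Lambda(\sigma)&=\frac1N\sum_\mu(\tr\nabla^2u-x\cdot\nabla u)(x^\mu(\sigma)).
\end{align*}
Both are bounded, and $\Gamma_s$ is positive semidefinite. Use the perturbation with $\theta=N^{1/8}$, with kernels $R_s$ and $\Gamma_s$ (rescaled by a constant), and with observables $f_c$, $\Gamma_s(\sigma,\sigma)$ and $\Lambda$. Its parameters are now independent and uniform on $[1,2]$. Fix $\kappa\ge1$, put $U(f')=-\kappa|f'-f|^2$, and let $\av\cdot$ be the Gibbs average for
\[
\cZ_N^*=\sum_{\sigma\in\{-1,1\}^N}\exp\Big[\sum_\mu u(x^\mu)+NU(f(\sigma))+H^{\rm per}\Big].
\]
Given the patterns and parameters, $\max_\sigma|H^{\rm per}|$ has mean $O(\theta\sqrt N)=o(N)$. By \eqref{eq:holder} and telescoping,
\begin{equation}\label{eq:ass}
\liminf F_N[u](f^N)+C\kappa^{-1/3}\ge\liminf\frac{\E\log\cZ_N^*}N\ge\underline\Theta:=\liminf\frac1n\E\log\frac{\cZ^*_{N+n}}{\cZ_N^*}.
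\end{equation}

\emph{Step 2: the cavity increment.} The larger system has $n\lambda_c$ new spins $\varepsilon_i$ in class $c$, and $n\gamma$ new patterns. For an old pattern, $x^\mu$ becomes $\sqrt{N/(N+n)}\,x^\mu+\delta^\mu$, where
\[
\delta^\mu_s=\big(\lambda_s(N+n)\big)^{-1/2}\sum_{i\text{ new in layer }s}X_i^\mu\varepsilon_i .
\]
For fixed $\varepsilon$, the $\delta^\mu$ are independent Gaussian vectors with covariance $\frac n{N+n}I$. The kernels and observables of the two systems differ, uniformly in the spins, by a random amount of mean $O(N^{-1/2})$. By stability we may keep the old perturbation, at a cost $o(1)$.

Put $b_c(\sigma)=\partial_cU(f(\sigma))/\lambda_c$. For a new site $i$ in layer $s$ and class $c(i)$, put $z_i(\sigma)=N_s^{-1/2}\sum_{\mu\le K}X_i^\mu\cdot\nabla_su(x^\mu(\sigma))$. Given the old patterns, the $z_i$ are independent Gaussian fields with covariances $\Gamma_s$. By Taylor's formula, the increment of the exponent is
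\[
H^{\rm cav}=\sum_{i\text{ new}}\varepsilon_i(z_i+b_{c(i)})+\sum_{\mu\text{ new}}u(x^\mu(\sigma))+n\Big[\frac\Lambda2+U(f(\sigma))-\sum_c\lambda_cb_cf_c(\sigma)\Big]
\]
up to an error whose $L^2$ norm over the new features is $O(N^{-1/2})$, uniformly in the spins and the old patterns. Indeed, the centred second-order terms are $K$ independent variables of size $O(1/N)$, and each third-order term has size $O(N^{-3/2})$. Both the true increment and $H^{\rm cav}$ have uniformly bounded exponential moments of any fixed order, positive or negative, for large $N$. H\"older's and Jensen's inequalities then give
\begin{equation}\label{eq:cav}
\E\log\frac{\cZ^*_{N+n}}{\cZ_N^*}=\E\log\Big\langle\sum_\varepsilon e^{H^{\rm cav}}\Big\rangle+o(1).
\end{equation}
They also show that means of bounded functions of two replicas of the larger system may be computed, up to $o(1)$, under the measure $\av\cdot^+$ on $(\sigma,\varepsilon)$ tilted by $e^{H^{\rm cav}}$.

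\emph{Step 3: two identities.} Put $\mathcal I=\Lambda(\sigma^1)+\sum_s\lambda_s(\Gamma_s^{11}-R_s^{12}\Gamma_s^{12})$. This is $1/N$ times a sum of $K$ bounded terms, one for each pattern. Delete pattern $\mu$ from the definition of $H^{\rm per}$. By stability, the mean of the $\mu$-th term changes by $O(\theta^2/N)$. It then vanishes, by Gaussian integration by parts in $\E\av{x^\mu\cdot\nabla u(x^\mu)}$. Hence $\E\av{\mathcal I}\to0$.

Next choose two new spins $\varepsilon_{c,1},\varepsilon_{c,2}$ in each class. For $a=1,2$, put $R_{s,a}=\sum_{s(c)=s}(\lambda_c/\lambda_s)\varepsilon^1_{c,a}\varepsilon^2_{c,a}$, and let
\[
\mathcal D=\sum_c\big(\varepsilon^1_{c,1}-f_c(\sigma^1)\big)\big(\varepsilon^1_{c,2}-f_c(\sigma^1)\big)+\sum_s(R_{s,1}-R_s^{12})(R_{s,2}-R_s^{12}).
\]
The law of the larger system is invariant under permutations within classes. So, up to $O(1/N)$, the chosen sites may be replaced by independent uniform sites of their classes, for which each product has mean $O(1/N)$. Hence $\E\av{\mathcal D}^+\to0$.

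\emph{Step 4: fixing the disorder.} Let $\omega$ denote the old patterns together with the perturbation parameters, and let $\E'$ be expectation given $\omega$. The functions
\[
\Theta_N(\omega)=\frac1n\E'\log\Big\langle\sum_\varepsilon e^{H^{\rm cav}}\Big\rangle-\frac12\E'\av{\mathcal I},\qquad\mathcal D_N(\omega)=\E'\av{\mathcal D}^+
\]
are bounded by a constant $C_\kappa$. Fix $L\ge1$. By \eqref{eq:cav} and Step 3, $\liminf\E(\Theta_N+L\mathcal D_N)=\underline\Theta$.

Apply \eqref{eq:conc} under $\E'$, where $\mathsf v=C\theta$, with $\delta=\theta^{-1/2}$. Since $|\phi'|\le C\theta^2$, the average of the right side over $y\in[1,2]$ is $O(\theta^{3/2})$. By Markov's inequality and a diagonal argument, there are sets of $\omega$ with probability tending to $1$ on which the left side is $o(\theta^2)$ for every parameter. Intersect them with the good event. In these sets we can choose deterministic points $\omega_N$ such that
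\begin{equation}\label{eq:select}
\liminf\big(\Theta_N(\omega_N)+L\mathcal D_N(\omega_N)\big)\le\underline\Theta .
\end{equation}
Pass to a subsequence along which this lower limit is attained and $f(\sigma)$, $\Gamma_s^{11}$, $\Lambda$ converge in probability to constants $f'$, $\bar h_s$, $\bar\Lambda$. Then $b_c(\sigma)$ converges to $b_c=\partial_cU(f')/\lambda_c$. By \eqref{eq:holder}, $\kappa|f'-f|^2\le C|f'-f|^{1/2}$. Therefore
\begin{equation}\label{eq:close}
|f'-f|\le C\kappa^{-2/3},\qquad U(f')\ge-C\kappa^{-1/3}.
\end{equation}

\emph{Step 5: evaluation.} Apply (K3) to the kernels $(R_s,\Gamma_s)_s$. By (K4), along a further subsequence, the limits of $\Theta_N(\omega_N)$ and $\mathcal D_N(\omega_N)$ are approximated arbitrarily well by their values $\Theta$ and $\mathcal D^*$ on a cascade. In this cascade, $R_s$ is given by a step path $q_s$ and $\Gamma_s$ by a step path $h_s\le\bar h_s$.

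We compute these values with (K2). A new spin of class $c$ contributes $\Psi(h_{s(c)},b_c)+\bar h_{s(c)}/2$ to the logarithm, and a new pattern contributes $V[u](q)$. The terms in $\bar h_s$ and $\bar\Lambda$ cancel against $\mathcal I$, which leaves
\[
\Theta=U(f')+\gamma V[u](q)+\sum_c\lambda_c\Big[\Psi(h_{s(c)},b_c)-b_cf_c'+\frac12\int_0^1h_{s(c)}q_{s(c)}\Big].
\]
Put $\hat f_c=\partial_b\Psi(h_{s(c)},b_c)$ and $\hat q_s=\sum_{s(c)=s}(\lambda_c/\lambda_s)\,p^{h_s,b_c}$. Given $\alpha^1\wedge\alpha^2=j$, distinct new sites are independent. At a site of class $c$ in layer $s$, the spin $\varepsilon^1$ has mean $\hat f_c$ and the product $\varepsilon^1\varepsilon^2$ has mean $p_j^{h_s,b_c}$. Hence
\[
\mathcal D^*=|\hat f-f'|^2+\sum_s\int_0^1(\hat q_s-q_s)^2 .
\]
By \eqref{eq:select}, we can choose the cascade so that $\Theta+L\mathcal D^*\le\underline\Theta+1/L$. Then $\mathcal D^*\le C_\kappa/L$. Summing Lemma~\ref{lem:basic}(c) over the classes gives
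\[
S(\hat q,\hat f)\le\sum_c\lambda_c\Big[\Psi(h_{s(c)},b_c)-b_c\hat f_c+\frac12\int_0^1h_{s(c)}\hat q_{s(c)}\Big].
\]
The $h_s$ and $b_c$ are bounded independently of $L$, and $V[u]$ is Lipschitz. It follows that
\[
\underline\Theta\ge U(f')+\gamma V[u](\hat q)+S(\hat q,\hat f)-C_\kappa L^{-1/2}\ge U(f')+P[u](\hat f)-C_\kappa L^{-1/2},
\]
where $|\hat f-f'|\le C_\kappa L^{-1/2}$. Let $L\to\infty$ and then $\kappa\to\infty$. By \eqref{eq:ass}, \eqref{eq:close} and lower semicontinuity, $\liminf F_N[u](f^N)\ge P[u](f)$. \qed

\subsection{Indefinite quadratic potentials}

Let $\nu$ be a nonzero finite measure on $\{-1,1\}^N$, independent of the features, and put
\[
\Phi[u]=\frac1N\E\log\int\exp\sum_\mu u(x^\mu)\,d\nu .
\]
The constants in the next two lemmas do not depend on $\nu$.

\begin{lemma}\label{lem:max}
For $j\le J\le e^{CN}$, let $\cZ_j=\int\exp\sum_\mu u_{j,\mu}(x^\mu)\,d\nu$, where $\nabla u_{j,\mu}(0)=0$ and $\|\nabla^2u_{j,\mu}\|\le C$. Then $\operatorname{Var}\log\cZ_j\le CN$, and
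\[
\E\max_j(\log\cZ_j-\E\log\cZ_j)_+\le C\sqrt{N\log(2J)}.
\]
\end{lemma}

\begin{proof}
Resample one feature $X_i^\mu$, changing it by $\delta$ and $\cZ_j$ into $\cZ_j'$. By Jensen's inequality,
\[
\log\cZ_j-\log\cZ_j'\le C\big(\av{|x^\mu|}\,|\delta|/\sqrt N+|\delta|^2/N\big).
\]
Let $V^+$ be the sum over $(\mu,i)$ of the squared positive parts, averaged over the resampled features. From \eqref{eq:norm} and $\sum_i|X_i^\mu|^2\le d\|\bX\|^2$, we get $V^+\le CN(1+\|\bX\|^2/N)^2$. The Efron--Stein inequality gives the variance bound.

For any function $Y$ of independent variables and $p\ge2$, one has $\|(Y-\E Y)_+\|_p\le C\sqrt p\,\|\sqrt{V^+}\|_p$ \cite[Theorem 15.5]{BLM}. Take $p=2+\log J$. The right side is then at most $C\sqrt{pN}$ by \eqref{eq:norm}, and the maximum over $j$ costs a factor $J^{1/p}\le e$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $Q$ be a quadratic form on $\R^{3d}$ with vanishing diagonal blocks. Let $|u(x)|\le C|x|^2$ and $R\ge1$.
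\begin{enumerate}
\item[(a)] If $u\le\max(Q,0)$ everywhere and $u\le Q$ on $\{|x|\le R\}$, then $\Phi[u]\le\Phi[Q]+C(R^{-1/2}+N^{-1/2})$.
\item[(b)] If the features are Gaussian and $u=Q$ on $\{|x|\le R\}$, then $\Phi[u]\ge\Phi[Q]-C/R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $B(\sigma)=\{\mu:|x^\mu|>R,\ Q(x^\mu)<0\}$. Then $\sum_\mu u(x^\mu)\le\sum_{\mu\notin B(\sigma)}Q(x^\mu)$. On the good event, $|B(\sigma)|\le C_1N/R^2$. So the partition function for $u$ is at most $\sum_B\cZ_B$, where $\cZ_B$ uses $Q$ and omits the patterns in $B$, and $B$ ranges over a fixed family of at most $\min(e^{CN/R},2^K)$ sets. Since $\E Q(x^\mu(\sigma))=0$, Jensen's inequality gives $\E\log\cZ_B\le N\Phi[Q]$. Now apply Lemma~\ref{lem:max}. The complement of the good event is negligible, because all these logarithms differ by at most $C\|\bX\|^2$.

(b) Let $\av\cdot$ be the Gibbs average for $Q$. By Jensen's inequality,
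\[
\Phi[u]-\Phi[Q]\ge-\frac C{NR^2}\,\E\Big\langle\sum_\mu|x^\mu|^4\Big\rangle .
\]
Both the law of the features and $\sum_\mu Q(x^\mu)$ are invariant under rotations acting on the index $\mu$. Averaging over such rotations bounds the last expectation by $CK^{-1}\E\av{(\sum_\mu|x^\mu|^2)^2}\le CN$.
\end{proof}

\begin{proposition}\label{prop:quad}
In the setting of Section~\ref{app:slice}, if $f^N\to f$, then
\[
F_N[Q_A](f^N)\to P_A(f):=\inf_{q\text{ admissible}}\{\gamma V_A(q)+S(q,f)\}.
\]
Consequently $P_A$ is continuous, and the convergence is uniform over the attainable $f^N$.
\end{proposition}

\begin{proof}
Write $Q_A=Q_+-Q_-$ with $Q_\pm$ positive definite. Let $\chi$ be smooth, concave and nondecreasing on $[0,\infty)$, with $\chi(t)=t$ for $t\le1$ and $\chi$ constant on $[2,\infty)$. Then $\chi_a(t)=a\chi(t/a)$ is at most $2a$ and increases to $t$ as $a\to\infty$. For $b\ge2a$, the potential
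\[
u_{a,b}=\chi_a(Q_+)-\chi_b(Q_-)
\]
is regular. It is at most $Q_A$ where $Q_-\le b$, and nonpositive elsewhere. For large $a$, Lemma~\ref{lem:trunc} gives
\[
F_N[u_{a,b}]-Cb^{-1/4}-o(1)\le F_N[Q_A]\le F_N[u_{a,b}]+C/a .
\]
Put $V_a=\inf_bV[u_{a,b}]$. Let $N$, $b$ and $a$ tend to infinity in this order. By Proposition~\ref{prop:slice}, $F_N[Q_A](f^N)$ converges to the finite number
\[
P_\infty=\lim_{a\to\infty}\ \inf_{q\in\cQ}\{\gamma V_a(q)+S(q,f)\}.
\]
By Lemma~\ref{lem:basic}(a), each $V_a$ is Lipschitz and nonincreasing for $\succeq$. Put $\bar V=\sup_aV_a$. On step paths, $\bar V=V[Q_A]$ by monotone convergence, so $P_\infty\le P_A(f)$.

Conversely, let $q$ be a limit point of the minimizers as $a\to\infty$. Since $V_a$ increases with $a$ and $S$ is lower semicontinuous,
\[
\gamma\bar V(q)+S(q,f)\le P_\infty .
\]
Both terms are bounded below, hence finite. It remains to approximate $q$ by admissible step paths.

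Let $D$ be the diagonal matrix equal to $e_s=1-\int_0^1q_s$ on layer $s$. Every triple of step paths $q'\ge q$ in $\cQ$ has $\bar V(q')<\infty$, so it is admissible by Lemma~\ref{lem:quad}. Hence $D^{1/2}AD^{1/2}\le I$.

Put $q_s^*=\mathbf 1_{[e_s/2,1)}$. Then $q^*\succeq q$. Also $S(q^*,f)<\infty$: use Lemma~\ref{lem:basic}(b) if $e_s>0$, and note that $q_s^*=q_s$ if $e_s=0$. For $0<\epsilon<1$, let $\tilde q=(1-\epsilon)q+\epsilon q^*$. This replaces $D$ by $(1-\epsilon/2)D$.

Round $\tilde q$ down and up to multiples of $\delta$, where $1/\delta\in\mathbb N$, to obtain step paths $q^-$ and $q^+$. For small $\delta$, we have $D_0^{1/2}AD_0^{1/2}\le(1-\epsilon/4)I$ along the whole segment between them. Lemma~\ref{lem:quad}, monotonicity and the convexity of $S$ give
\[
V_A(q^-)\le V_A(q^+)+C_\epsilon\delta\le\bar V(q)+C_\epsilon\delta,\qquad
S(q^-,f)\le(1-\epsilon)S(q,f)+\epsilon S(q^*,f).
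\]
Letting $\delta\to0$ and then $\epsilon\to0$ shows that $P_A(f)\le P_\infty$. The last assertion holds because the attainable values become dense and the convergence holds along every convergent sequence of them.
\end{proof}

\subsection{Back to the true datasets}

Let $Q(x)=\beta\sum_{s<t}g_{st}x_s\cdot x_t$, so that $-\beta\mathcal H_N=\sum_\mu Q(x^\mu)$. Fix $k$, and let $\nu$ have weights $\exp[NW(\bm(\sigma))+\sum_{\mu\le k}Q(x^\mu)]$. Write $\Phi_k[u]$ for the mean free energy when the patterns $\mu>k$ have potential $u$. Write $\Phi_k^G[u]$ for the same quantity when their features are replaced by centred Gaussian vectors of covariance $C_s$. Thus $\Phi_k[Q]=N^{-1}\E\log\cZ_N(W)$ for every $k$.

\emph{The model with Gaussian noise.} Condition on the first $k$ triplets, and take as classes the types of each layer. Almost surely, the proportion of a class in layer $s$ tends to $\lambda_s$ times the probability of its type. On $\{f(\sigma)=f\}$, the weight of $\nu$ is $\exp N[W(\bm(f))+\mathcal E_k(f)+o(1)]$, uniformly in $f$. Writing each Gaussian feature as $C_s^{1/2}$ times a standard one turns $Q$ into $Q_A$, and $P_A$ is the function $\mathcal P$ of \eqref{eq:P}. There are polynomially many values of $f$. So Lemma~\ref{lem:max}, Proposition~\ref{prop:quad} and dominated convergence give
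\begin{equation}\label{eq:hybrid}
\Phi_k^G[Q]\to\cA_k(W).
\end{equation}

\emph{Replacing the features.} Let $0<\epsilon\le1$ and $R=\epsilon\sqrt N\ge1$. Put $Q^\epsilon(x)=Q(x)\varrho(x/R)$, where $0\le\varrho\le1$ is smooth, compactly supported and equal to $1$ on the unit ball. Then
\[
|\nabla Q^\epsilon|\le C\min(|x|,R),\qquad\|\nabla^2Q^\epsilon\|\le C,\qquad\|\nabla^3Q^\epsilon\|\le C .
\]
We claim that, with $C$ independent of $k$ and $W$,
\begin{equation}\label{eq:lind}
|\Phi_k[Q^\epsilon]-\Phi_k^G[Q^\epsilon]|\le C\epsilon .
\end{equation}
Make each feature with $\mu>k$ Gaussian with probability $t$, independently. The $t$-derivative of $\E\log\cZ$ is the sum over $(\mu,i)$ of the effect of changing the law of one feature. Regard $\log\cZ$ as a function of $z=X_i^\mu$, and put $a(z)=1+\av{|x^\mu|^2}$. The third derivative in $z$ is at most
\[
CN^{-3/2}\av{1+|\nabla Q^\epsilon(x^\mu)|^3}\le C\epsilon\,a(z)/N .
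\]
The exponent of the Gibbs weight is $C$-Lipschitz in $z$, so $e^{-C|z|}\le a(z)/a(0)\le e^{C|z|}$. The two laws have the same first two moments. By Taylor's formula, the effect of the change is at most $C\epsilon N^{-1}\E a(0)\le C\epsilon N^{-1}\E a(X_i^\mu)$. By \eqref{eq:norm}, the sum over $(\mu,i)$ is at most $C\epsilon N$. This proves \eqref{eq:lind}.

\emph{Lower bound.} Lemma~\ref{lem:trunc}(a), \eqref{eq:lind} and Lemma~\ref{lem:trunc}(b) give, in turn,
\[
\Phi_k[Q]\ge\Phi_k[Q^\epsilon]-o(1)\ge\Phi_k^G[Q^\epsilon]-C\epsilon-o(1)\ge\Phi_k^G[Q]-C\epsilon-o(1).
\]
Letting $\epsilon\to0$, we get $\liminf N^{-1}\E\log\cZ_N(W)\ge\cA_k(W)$ for every $k$.

\emph{Upper bound.} Let $k\ge C_1+1$ and $\epsilon^2=C_1/(k-1)$. On the good event, each $\sigma$ has at most $k-1$ patterns with $|x^\mu|>R$. Hence $\cZ_N(W)\le\sum_B\cZ^B$, where $B$ ranges over the $k$-element sets containing $1$, and $\cZ^B$ uses $Q$ on $B$ and $Q^\epsilon$ outside $B$. There are at most $K^k$ terms, and they are identically distributed given the first triplet. Lemma~\ref{lem:max}, \eqref{eq:lind} and Lemma~\ref{lem:trunc}(a) give, in turn,
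\[
\Phi_k[Q]\le\Phi_k[Q^\epsilon]+o(1)\le\Phi_k^G[Q^\epsilon]+C\epsilon+o(1)\le\Phi_k^G[Q]+C\epsilon+o(1).
\]
So $\limsup N^{-1}\E\log\cZ_N(W)\le\cA_k(W)+C/\sqrt k$. For smaller $k$ this also holds, since $|\Phi_k[Q]-\Phi_k^G[Q]|\le C$ by \eqref{eq:norm}.

The two bounds prove convergence of the means, with the stated rate in $k$. If $W$ is Lipschitz, resampling the data of one site in the first triplet changes $NW(\bm(\sigma))$ by $O(1)$. The proof of Lemma~\ref{lem:max} then gives $\operatorname{Var}\log\cZ_N(W)=O(N)$, and hence convergence in $L^1$. A continuous $W$ is a uniform limit of Lipschitz functions. This proves Theorem~\ref{thm:main}. \qed

\section{Proofs for the Applications}\label{app:app}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
The function $\mathcal E_k+\mathcal P$ is continuous by Proposition~\ref{prop:quad}. Mixing $f_s$ with $\pm\xi^1$ moves $m_s(f)$ to any prescribed value, and changes $f_s$ by the same amount in $L^1$. So $\mathcal F_k$ is continuous, and $\cA_k(W)=\max(W+\mathcal F_k)$. Taking $W=-\mathcal F_k$ in Theorem~\ref{thm:main} gives $\max(\mathcal F_{k'}-\mathcal F_k)\le C/\sqrt k$ for all $k,k'$. Hence $\mathcal F_k$ converges uniformly, and $\cA(W)=\max(W+\mathcal F)$.

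For the upper bound on the Gibbs probability, take $W=-\kappa\operatorname{dist}(\cdot,O)$ and let $\kappa\to\infty$. For the lower bound, take $W=-\kappa|\cdot-\,\bm_0|$ with $\bm_0\in O$. Then $\cA(W)\ge\mathcal F(\bm_0)$, and for large $\kappa$ the complement of $O$ contributes negligibly to $\cZ_N(W)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
Every triple of step paths in $\cQ$ is admissible, with $\|B_l\|\le\kappa:=\|A\|/(1-\|A\|)$. Also $V_A(0)=-\frac12\log\det(I-A)$.

For the upper bound, take $q=0$ and use $\psi(h,m)\le\psi(0,m)\le\log2-m^2/2$. Bessel's inequality gives $\mathcal E_k(f)\le\frac12\|A\|\sum_s\lambda_s\E_sf_s^2$. So $\cA_k(0)\le\log2+\gamma V_A(0)$.

For the lower bound, take $f=0$, so that $\psi(h,0)=\Psi(h,0)$. The transforms preserve $0\le F''\le1-F'^2$. If the chain of (K2) is run in continuous time, It\^o's formula shows that the martingale $F'$ starts from $0$ and has quadratic variation at rate $F''^2\le1$. Hence $p^{h,0}\le h$, and \eqref{eq:der} gives $\Psi(h,0)\ge\log2-\frac14\int_0^1h^2$. By \eqref{eq:derA}, $V_A(q)\ge V_A(0)-\frac34d\kappa^2\sum_s\int_0^1q_s^2$. Choosing $h=q$ in \eqref{eq:P}, we obtain
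\[
\mathcal P(0)\ge\log2+\gamma V_A(0)+\inf_q\frac14\sum_s(\lambda_s-3d\gamma\kappa^2)\int_0^1q_s^2 ,
\]
and the last term is nonnegative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:store}]
The two Hamiltonians coincide, so we may take $X^\mu=\xi^\mu$. The profile $f_s=m_s\xi^1$ gives the lower bound, since $\psi(h,\cdot)$ is even.

For the upper bound we follow \cite{Ali} and use the fact that $t\mapsto\Psi(h,\sqrt t)$ is concave \cite[Section 2]{Ali}. Given a $k$-profile, let $m_s$ be the Euclidean norm of $(n_s^\mu)_{\mu\le k}$. By Bessel's inequality $m_s\le1$. Choose a unit vector $e$ with $\sum_\mu e_\mu n_s^\mu=m_s$. For every $b$, Jensen's inequality gives
\[
\E_s\psi(h,f_s)\le\E_s\Psi\Big(h,b\sum_\mu e_\mu\xi^\mu\Big)-bm_s\le\Psi(h,b)-bm_s .
\]
So $\E_s\psi(h,f_s)\le\psi(h,m_s)$. Finally, $\sum_\mu n_s^\mu n_t^\mu\le m_sm_t$ and $g_{st}\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
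Put $p=(1+r^2)/2$. A feature $X$ equals $\pm p^{-1/2}$ with probability $p/2$ each, and vanishes otherwise. Let $\sigma_i$ be the sign of the first nonzero number among $X_i^1,X_i^2,1$. This configuration is independent of the patterns $\mu\ge3$, whose mean energy is therefore zero. It has $n_s^1=\sqrt p$ and $n_s^2=(1-p)\sqrt p$. Hence
\[
\cA(0)\ge\beta\big(p+p(1-p)^2\big).
\]

By \eqref{eq:hybrid}, $\cA_1(0)$ is the limit free energy when the patterns $\mu\ge2$ are Gaussian. Let $G$ be their feature matrix in layer $s$. With $t\in[0,1]$, $y$ a unit vector and $\sigma$ restricted to layer $s$,
\[
\max_\sigma\Big(\frac1{N_s}\sum_\mu|x_s^\mu|^2\Big)^{1/2}=\frac1{N_s}\max_{t,y,\sigma}\Big[\sqrt{1-t^2}\,X^1\cdot\sigma+t\,y\cdot G\sigma\Big].
\]
For fixed $t$, the Sudakov--Fernique inequality bounds the expected maximum by replacing $y\cdot G\sigma$ with $Z\cdot\sigma+\sqrt{N_s}\,Z'\cdot y$, where $Z,Z'$ are independent standard Gaussian vectors. By Gaussian concentration and a finite net in $t$, the right side is then at most $\vartheta+\sqrt{3\gamma}+o(1)$ with probability tending to $1$, where
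\[
\vartheta=\max_{0\le t\le1}\E\big|\sqrt{1-t^2}\,X+tZ_1\big| .
\]
Since $Q(x)\le\beta|x|^2$, it follows that $\cA_1(0)\le\log2+\beta(\vartheta+\sqrt{3\gamma})^2$.

At $p=1$ the unique maximizer is $t=0$, so the maximizers tend to $0$ as $p\to1$. For $a>0$ we have $\E|a+tZ_1|\le a+3t^4/a^3$. So for small $t$ the expectation defining $\vartheta$ is at most
\[
\sqrt{p(1-t^2)}+(1-p)\,t\sqrt{2/\pi}+Ct^4 .
\]
This gives $\vartheta^2\le p+(2/\pi+o(1))(1-p)^2$, which is less than $p+p(1-p)^2$ for $p<1$ close to $1$. The claim follows for small $\gamma$ and large $\beta$.
\end{proof}

\end{document}
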